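# How Many Inner Steps Does Anchor-Changing Natural Policy Gradient Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Anchor-changing Regularized Natural Policy Gradient (ARNPG) framework of Zhou et al. is analyzed with $\Theta(\log K)$ inner steps in each of $K$ macro steps, but it is run with a small constant number $t$ of them. We determine the cost of this truncation. For smooth concave scalarization, every $t\ge1$ gives last-iterate $O(1/K)$ convergence. For constrained MDPs, no constant suffices. For each $t\geq 2$, the worst-case dimension-free rate of the primal-dual algorithm ARNPG-EPD, with the best constant step sizes, is
$$\tilde\Theta\Big(K^{-1+\frac{1}{2^{t+2}-6}}\Big).$$
Thus two inner steps give $K^{-9/10}$ and three give $K^{-25/26}$. Moreover, $\log_2\log K+O(1)$ inner steps are necessary and sufficient for the $O(\log|\mathcal A|/K)$ guarantee.

## 1 Introduction

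Policy optimization with several objectives often uses two loops. The outer loop chooses a weighted reward, and the inner loop improves the policy for that reward. In the ARNPG framework [1], the inner loop runs natural policy gradient (NPG) on a value function that is KL-regularized towards the previous policy, called the anchor. If it runs long enough, each macro step is nearly a mirror ascent step on the state-action visitation distribution. This yields $O(1/K)$ convergence with no dependence on the number of states and no coverage assumption.

The proofs in [1] use $\Theta(\log K)$ inner steps. The experiments use at most ten, and on the constrained Acrobot task two work best. We ask what the algorithms guarantee with a fixed number $t$ of inner steps, and whether any fixed number preserves the rate.

**Main contributions**

1. We show that a truncated inner loop is an *exact* mirror ascent step for a reward with a nonnegative state penalty, and we give an amortized bound on the accumulated penalty (Section 3).
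2. For smooth concave scalarization, we prove a last-iterate $O(1/K)$ rate for every $t\ge1$ (Section 4.1).
3. For constrained MDPs (CMDPs), we prove upper and lower bounds with the same exponent for every $t\ge2$. They locate the required inner-loop length up to an additive constant (Section 4.2).

### 1.1 Related works

For CMDPs, primal-dual NPG has an $O(1/\sqrt T)$ guarantee in the total number $T$ of policy updates [3]. This was improved to $O(\log T/T)$ in [1, 2], and to $\tilde O(1/T)$ under ergodicity in [4]. Other algorithms converge linearly under coverage assumptions or with instance-dependent constants [5, 6].

The inner loop of ARNPG is soft policy iteration. Cen et al. [7] proved its local quadratic convergence, and Li et al. [8] gave a dimension-free version by identifying it with Newton's method. Applied separately to each macro step, such a bound leads to the rate $K^{-1+2^{-t}}$, so the sufficiency of $O(\log\log K)$ steps is to be expected. The sharp exponent and the necessity of that many steps are the new parts here.

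The closest work is by Lu et al. [9]. They truncate the inner loop of an entropy-regularized dual method after $t$ steps and obtain an $\tilde O(\epsilon^{-2-3/2^t})$ upper bound. It concerns a different algorithm and holds for the last iterate. Our CMDP bounds concern averaged values, as in [1].

The mirror ascent view of KL-regularized MDPs appears in [10], and Kubo et al. [11] also use it for concave utilities. Theorem 1 extends the single-objective NPG rate of Agarwal et al. [12] and borrows their telescoping of policy improvements. The dual update of ARNPG-EPD is due to Yu and Neely [13], and we analyze it in the manner of Chambolle and Pock [14]. We also adapt Khas'minskii's lemma [15] and the idea behind pointwise Landau inequalities [16]. Chain MDPs with duplicated components were used for an algorithm-specific lower bound in [17].

## 2 Preliminaries

**System model** We consider a finite MDP $(\mathcal S,\mathcal A,P,\rho,\gamma,r_{1:m})$ with rewards in $[0,1]$ and $|\mathcal A|\ge2$. For any reward $f$, let $V_f^\pi$ be the discounted value function, and write $V_i^\pi=V_{r_i}^\pi$. The CMDP problem is
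$$\max_\pi V_1^\pi(\rho)\quad\text{s.t.}\quad V_i^\pi(\rho)\ge b_i,\quad i\in[2:m].$$
Let $\pi^*$ and $\lambda^*$ be optimal primal and dual solutions. If some policy satisfies all constraints with slack $\xi>0$, called a Slater margin, then $\|\lambda^*\|_1\le1/((1-\gamma)\xi)$.

**Notations** Put $H=1/(1-\gamma)$, $\ell=\log|\mathcal A|$ and $Pf(s,a)=\sum_{s'}P(s'|s,a)f(s')$. Define $D_s(\pi\|\pi')=V^\pi_{\log(\pi/\pi')}(s)$, and let $D_\rho$ be its average over $\rho$. Relations between functions hold pointwise, and $\|\cdot\|$ is the supremum norm. Positive constants $c,C$ may change between lines, but never depend on $t,K,|\mathcal S|$ or $|\mathcal A|$. Finally,
$$p_t=2^t-\tfrac32,\qquad \varepsilon_t=\frac1{4p_t}=\frac1{2^{t+2}-6}.$$

**ARNPG** As in the theorems of [1], we use softmax policies, exact gradients, a uniform $\pi_0$, regularization $\alpha$ and inner learning rate $(1-\gamma)/\alpha$. We write $\eta:=1/\alpha$. Given the reward $\tilde r_k$ of macro step $k$, put $g_k=\eta\tilde r_k$. InnerLoop starts from $\pi_k^{(0)}=\pi_k$ and has the closed form [7]
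$$W_k^{(j)}=V_{g_k}^{\pi_k^{(j)}}-D(\pi_k^{(j)}\|\pi_k),\qquad \pi_k^{(j+1)}\propto\pi_k\exp\big(g_k+\gamma PW_k^{(j)}\big).\tag{1}$$
It returns $\pi_{k+1}=\pi_k^{(t)}$, so $T=tK$.

## 3 ARNPG with a truncated inner loop

Define the *residuals* and their values by
$$e_k^{(0)}=g_k,\qquad e_k^{(j+1)}(s)=\mathrm{KL}\big(\pi_k^{(j)}(\cdot|s)\,\|\,\pi_k^{(j+1)}(\cdot|s)\big),\qquad v_k^{(j)}=V^{\pi_k^{(j)}}_{e_k^{(j)}}.$$
Write $e_k=e_k^{(t)}\geq0$, $W_k=W_k^{(t-1)}$ and $I_k=V_{g_k}^{\pi_{k+1}}-V_{g_k}^{\pi_k}$.

### 3.1 Theoretical guarantee of truncated ARNPG

The fundamental inequality of [1, Proposition 1] has an exact counterpart.

**Proposition 1.** *For every $t\ge1$ and every, possibly nonstationary, policy $\pi$,*
$$\log(\pi_{k+1}/\pi_k)=g_k-e_k+\gamma PW_k-W_k,\tag{2}$$
$$D(\pi\|\pi_k)-D(\pi\|\pi_{k+1})=V^\pi_{g_k-e_k}-W_k.\tag{3}$$
*Consequently,*
$$V_{g_k}^\pi-V_{g_k}^{\pi_{k+1}}\le D(\pi\|\pi_k)-D(\pi\|\pi_{k+1})-D(\pi_{k+1}\|\pi_k)+V^\pi_{e_k},\tag{4}$$
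*and $I_k$ dominates each of $D(\pi_{k+1}\|\pi_k)$, $v_k^{(1)}$ and $e_k$.*

Truncation therefore penalizes states where the inner loop has not settled. The penalty is weighted by the comparator's visitation distribution, so it can be large in a region that the iterates hardly visit. Its total is
$$B_N:=\sum_{k<N}V^{\pi^*}_{e_k}(\rho).$$

**Proposition 2.** *There are $w_0,C>0$, depending only on $\gamma$, with the following property. Let $t\ge2$, $K\ge3$ and $N\le K$. Suppose that for all $k<N$,*
$$\|g_k\|\le w\le w_0,\qquad D_\rho(\pi^*\|\pi_k)\le U,$$
*and that $\sum_{k<N-1}\|g_{k+1}-g_k\|^2\le w^2$. Then*
$$B_N\le(Cw)^{p_t}K^{1/4}\sqrt{(U+\ell)\log K}.$$

*Remark.* Quadratic convergence alone gives $B_N\le K(Cw)^{2^t}$.

*Proof sketch.* A large residual produces two policies close to $\pi_k$ with very different values. If the reward then stays nearly constant, (3) forces $D(\pi^*\|\pi_i)$ to be large at an earlier or a later time $i$. So large residuals require either reward movement or large divergence. This gives a weak-type estimate, which we integrate. ∎

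## 4 Theoretical applications

### 4.1 Smooth concave scalarization function

Let $F:\mathbb R^m\to\mathbb R$ be concave with $\|\nabla F(v)-\nabla F(v')\|_1\le\beta\|v-v'\|_\infty$, and let $\|\nabla F\|_1\le L$ on $[0,H]^m$. In this subsection $\pi^*$ maximizes $F(V^\pi_{1:m}(\rho))$. The algorithm ARNPG-IMD uses $\tilde r_k=\langle\nabla F(V_{1:m}^{\pi_k}(\rho)),r_{1:m}\rangle$.

**Theorem 1.** *For any $t\ge1$, $K\ge1$ and $\alpha\ge8\beta H^4$, ARNPG-IMD satisfies*
$$F(V_{1:m}^{\pi^*}(\rho))-F(V_{1:m}^{\pi_K}(\rho))\le\frac{2\alpha H\ell+9LH^2}{K}.$$

Taking $t=1$ removes the factor $\log T$ from [1, Corollary 1].

### 4.2 Constrained Markov decision process

Let $\delta_k=b_{2:m}-V_{2:m}^{\pi_k}(\rho)$. ARNPG-EPD uses $\tilde r_k=r_1+\langle\mu_k,r_{2:m}\rangle$, where $\mu_k=\lambda_k+\eta'\delta_k$ and
$$\lambda_0=[-\eta'\delta_0]_+,\qquad\lambda_{k+1}=\max\{-\eta'\delta_{k+1},\,\lambda_k+\eta'\delta_{k+1}\}.$$
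Equivalently,
$$\mu_k=[\mu_{k-1}+\eta'(2\delta_k-\delta_{k-1})]_+,\qquad\mu_{-1}=0,\quad\delta_{-1}=\delta_0.\tag{5}$$
We measure performance by the average optimality gap and the average constraint violation:
$$\mathrm{Err}_K=\max\Big\{0,\ V_1^{\pi^*}(\rho)-\frac1K\sum_{k=1}^KV_1^{\pi_k}(\rho),\ \max_i\frac1K\sum_{k=1}^K\delta_{k,i}\Big\}.$$

**Theorem 2.** *Suppose $\|\lambda^*\|_2\le R$. There are $c,C>0$, depending only on $\gamma,m,R$, such that for all $t\ge2$ and $K\ge3$, the step sizes $\eta=c(K\log^2K)^{-\varepsilon_t}$ and $\eta'=\eta/\ell$ give*
$$\mathrm{Err}_K\le C\,\frac{\ell}{K}\,(K\log^2K)^{\varepsilon_t}.$$

The exponent cannot be improved. Let $\mathcal C_K$ be the class of CMDPs with $\gamma=1/2$, $m=5$, $|\mathcal A|=K^{20}$ and Slater margin $1/100$. On this class $\ell=20\log K$, and Theorem 2 holds with absolute constants.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. If $2\le t\le\log_2\log K-C$ and $\eta,\eta'>0$ satisfy $\eta\eta'\le1$, then some instance in $\mathcal C_K$ has*
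$$\mathrm{Err}_K\ge c\,\frac{\ell}{K}\,(K/\ell^8)^{\varepsilon_t}.$$

The step sizes may depend on $K$ and $t$. The condition $\eta\eta'\le1$ covers every choice allowed in [1, Theorem 2].

*Proof sketch.* Three constraints make the accumulated multipliers travel around a slowly shrinking circle, with period of order $\sqrt K$. A rarely chosen action leads to a hub state, whose actions are tangent to this spiral. A fourth constraint lets us compensate for the shrinking. The hub's soft value then stays bounded while its best action keeps changing. Chains of depth $t-1$ turn these changes into a residual that survives $t$ inner steps. The resulting penalty cancels a bonus for entering the hub, so the algorithm almost never enters. ∎

**Corollary 1.** *Consider the worst case over $\mathcal C_K$, with the best constant step sizes satisfying $\eta\eta'\le1$.*

1. *For fixed $t\ge2$, the error is $\tilde\Theta(T^{-1+\varepsilon_t})$.*
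2. *For $t=t(K)\geq2$, the error is $O(\ell/K)$ if and only if $t\ge\log_2\log K-O(1)$.*

*Furthermore, under the assumptions of Theorem 2, $t=\max\{2,\lceil\log_2\log K\rceil\}$ gives error $O(\ell\log\log T/T)$.*

## 5 Conclusion and future works

Truncating the inner loop leaves the rate for smooth scalarization intact. Under constraints, the multipliers can oscillate, and each additional inner step roughly halves the loss in the exponent.

The hard instances depend on $K$, $t$ and the step sizes, so they do not rule out a faster asymptotic rate on a fixed MDP. The lower bound also concerns ARNPG-EPD rather than all algorithms. We have not treated time-varying step sizes, the max-min algorithm of [1], or CMDPs with $t=1$, where the update is unregularized NPG.

## Appendix A: Supporting lemmas

For any policy and any state function $f$, telescoping gives $V^\pi_{\gamma Pf-f}=-f$. The performance difference lemma, followed by Pinsker's and Jensen's inequalities, gives
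$$|V_f^{\pi'}(s)-V_f^\pi(s)|^2\le2H^3\|f\|^2D_s(\pi'\|\pi)\tag{6}$$
for any reward $f$, and likewise with $\rho$ in place of $s$.

In Appendices A and B, constants depend only on $\gamma$. In the next two lemmas we omit the index $k$.

**Lemma 1.** *For $j\ge0$, we have $W^{(j)}=\sum_{i\le j}v^{(i)}$ and*
$$\log(\pi^{(j+1)}/\pi^{(j)})=e^{(j)}+\gamma Pv^{(j)}-v^{(j)}-e^{(j+1)}.\tag{7}$$

*Proof.* The advantage $A^{(j)}=e^{(j)}+\gamma Pv^{(j)}-v^{(j)}$ has mean zero under $\pi^{(j)}$. Hence (7) follows once $\pi^{(j+1)}\propto\pi^{(j)}\exp A^{(j)}$, because the log-normalizer must then equal $e^{(j+1)}$. For $j=0$, both claims follow from (1).

Suppose they hold below $j$. Summing (7) gives
$$\log(\pi^{(j)}/\pi^{(0)})=g+\gamma PW^{(j-1)}-W^{(j-1)}-e^{(j)}.$$
Taking values under $\pi^{(j)}$ yields $W^{(j)}=W^{(j-1)}+v^{(j)}$. By (1), $\pi^{(j+1)}\propto\pi^{(j)}\exp(\gamma Pv^{(j)})$. This suffices, since $e^{(j)}$ does not depend on the action. ∎

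**Lemma 2.** *If $\|g\|\le w\le w_0$ and $w_0$ is small enough, the following hold.*

*(a) For $j\ge1$, $\|v^{(1)}\|\le Cw^2$, $\ v^{(j)}\le(Cw)^{2^j-2}v^{(1)}$, and $\|\log(\pi^{(j)}/\pi^{(0)})\|\le1/2$.*

*(b) For $j\ge0$, $e^{(j+1)}(s)$ is within absolute constant factors of $\mathrm{Var}_{a\sim\pi^{(0)}(\cdot|s)}(e^{(j)}+\gamma Pv^{(j)})$.*

*(c) Some policy $\pi^+$ satisfies $D(\pi^+\|\pi^{(0)})\le H$ and $v^{(1)}\le Cw\,(V_g^{\pi^+}-V_g^{\pi^{(0)}})$.*

*Proof.* (a) Put $M_j=\|v^{(j)}\|$. At each state, $A^{(0)}$ has range at most $2Hw$. Hoeffding's lemma therefore gives $2M_1\le H^3w^2$.

Suppose $j\geq1$ and $M_j\le1/2$, and let $Z=\log(1+v^{(j)}/(1-M_j))$. By concavity of the logarithm and the Bellman equation for $v^{(j)}$,
$$\log\mathbb E_{\pi^{(j)}}\exp(\gamma PZ)\le\log\Big(1+\frac{v^{(j)}-e^{(j)}}{1-M_j}\Big)\le Z-e^{(j)}.$$
The last step uses $1-M_j+v^{(j)}\le1$. The Gibbs variational principle now gives
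$$e^{(j)}-\mathrm{KL}(\pi^{(j+1)}\|\pi^{(j)})+\mathbb E_{\pi^{(j+1)}}\gamma PZ\le Z.$$
Iterating this inequality and using (7),
$$v^{(j)}+v^{(j+1)}=V^{\pi^{(j+1)}}_{e^{(j)}}-D(\pi^{(j+1)}\|\pi^{(j)})\le Z\le\frac{v^{(j)}}{1-M_j}.$$
Thus $v^{(j+1)}\le2M_jv^{(j)}$, and by induction $2M_j\le(H^3w^2)^{2^{j-1}}$. Multiplying these factors proves the second claim. The log-ratio is at most $2Hw+\sum_{j\ge1}M_j\le1/2$.

(b) We have $e^{(j+1)}=\log\mathbb E_{\pi^{(j)}}\exp A^{(j)}$, where $A^{(j)}$ is centered and $|A^{(j)}|\le1$. This is comparable to the variance under $\pi^{(j)}$. By (a), that variance is comparable to the one under $\pi^{(0)}$.

(c) Write $\pi=\pi^{(0)}$, $\pi'=\pi^{(1)}$ and $\tau=1/(4Hw)\geq1$. Since $|\pi'-\pi|\le4Hw\pi$, the policy $\pi^+=\pi+\tau(\pi'-\pi)$ satisfies $0\le\pi^+\le2\pi$. This gives the divergence bound.

Let $z=\langle\pi'-\pi,A^{(0)}\rangle=\mathrm{KL}(\pi'\|\pi)+\mathrm{KL}(\pi\|\pi')$ and $f=V_z^{\pi'}$. Then
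$$v^{(1)}\le f\le M:=4H^3w^2,\qquad V_g^{\pi^+}-V_g^\pi=\tau V_z^{\pi^+}.$$
It remains to show $f\le CV_z^{\pi^+}$. The ratio $\pi/\pi'$ is bounded above and below, so $\chi^2:=\chi^2(\pi^+\|\pi')\le C\tau^2z\le Cz/M$.

After one transition from $s$, let $X=f(s')$ with probability $\gamma$, and $X=0$ otherwise. Then $\mathbb E_{\pi'}X=f-z$. The function $\psi(x)=x+x^2/M$ is 3-Lipschitz on $[0,M]$. By Cauchy–Schwarz,
$$\mathbb E_{\pi^+}\psi(X)\ge\psi(f-z)+\frac{\mathrm{Var}_{\pi'}X}{M}-3\sqrt{\chi^2\,\mathrm{Var}_{\pi'}X}\ge\psi(f)-3z-\tfrac94M\chi^2.$$
Hence $\psi(f)\le Cz+\mathbb E_{\pi^+}\gamma P\psi(f)$. Iterating gives $f\le\psi(f)\le CV_z^{\pi^+}$. ∎

**Lemma 3.** *Let $\xi_a$ be the standard normal quantile at level $(a-\frac12)/|\mathcal A|$, for $a=1,\dots,|\mathcal A|$. If $|\mathcal A|$ is large, then $|\xi_a|\le\sqrt{2\ell}$ and*
$$\Big|\frac{\sum_a\xi_ae^{y\xi_a}}{\sum_ae^{y\xi_a}}-y\Big|\le|\mathcal A|^{-1/2}\qquad\text{for }|y|\le\sqrt\ell/8.$$

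*Proof.* The first claim follows from the Gaussian tail bound $\frac12e^{-x^2/2}$. The empirical and normal distribution functions differ by at most $1/(2|\mathcal A|)$ everywhere, and by at most $e^{-x^2/2}$ for $|x|>\sqrt{2\ell}$. Since $|y|\sqrt{2\ell}\le\ell/5$, integration by parts shows that their expectations of $e^{yx}$ and $xe^{yx}$ differ by at most $\mathrm{poly}(\ell)|\mathcal A|^{-4/5}$. The normal expectations are $e^{y^2/2}\ge1$ and $ye^{y^2/2}$. ∎

## Appendix B: Proofs in Section 3

### B.1 Proof of Proposition 1

Summing (7) over $j<t$ gives (2), and taking values under $\pi$ gives (3). Subtracting the case $\pi=\pi_{k+1}$ of (3) and using $e_k\ge0$ gives (4). That case also reads
$$I_k=D(\pi_{k+1}\|\pi_k)+\sum_{j=1}^tv_k^{(j)}.$$
All these terms are nonnegative, and $v_k^{(t)}\ge e_k$. ∎

### B.2 Proof of Proposition 2

Put $\Lambda=(U+\ell)\log K$, $u_k(s)=D_s(\pi^*\|\pi_k)$ and $G_k=\|g_{k+1}-g_k\|$, with $G_{N-1}=0$. Let $\mathbb E^*$ denote the average over the discounted state visitation distribution of $\pi^*$.

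By Lemma 2(a), for $k\le N$ we have $u_k(\rho)\le U+H$ and $\mathrm{KL}(\pi^*\|\pi_k)\le\ell+K$ at every state. Along a trajectory $(s_n)$ of $\pi^*$,
$$\mathbb E^*u_k=(1-\gamma)\sum_{n\geq0}(n+1)\gamma^n\,\mathbb E\,\mathrm{KL}(\pi^*\|\pi_k)(s_n)\le C\Lambda,\tag{8}$$
where the inequality follows by splitting the sum at $n=C\log K$.

**A pointwise bound.** Let $\Pi_k(s)$ be the set of possibly nonstationary policies with $D_s(\pi\|\pi_k)\le\ell+\log K+H$. This radius is at most $C\Lambda$, and the set contains $\pi_k$ and $\pi_{k+1}$. Define
$$J_k(s)=\sup_{\pi\in\Pi_k(s)}|V_{g_k}^\pi(s)-V_{g_k}^{\pi^*}(s)|\le2Hw.$$

Suppose $\pi_k(a|s)\ge1/(K|\mathcal A|)$. The two policies that first take $a$ and then follow $\pi_k$ or $\pi^+$ both lie in $\Pi_k(s)$. So Lemma 2(c) gives $\gamma Pv_k^{(1)}(s,a)\le CwJ_k(s)$. The remaining actions have total probability at most $1/K$. Also,
$$\mathbb E_{\pi_k}\gamma Pv_k^{(1)}\le2\,\mathbb E_{\pi_k^{(1)}}\gamma Pv_k^{(1)}\le2v_k^{(1)}\le2I_k.$$
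Lemma 2(a) and (b) therefore give
$$e_k\le C(Cw)^{2^t-4}\,\mathbb E_{\pi_k}(\gamma Pv_k^{(1)})^2\le(Cw)^{2^t-3}\big(I_kJ_k+w^3/K\big).\tag{9}$$

**A weak-type estimate.** For $0<\theta\le w$, we claim that
$$\Psi(\theta):=\mathbb E^*\sum_{k<N}I_k\mathbf 1\{J_k>13H\theta\}\le C\min\{w\sqrt K,\ \Lambda w^2/\theta^2\}.\tag{10}$$
For $a<b\le N$, summation by parts gives
$$\sum_{k=a}^{b-1}I_k\le V^{\pi_b}_{g_{b-1}}-V^{\pi_a}_{g_a}+H\sum_{k=a}^{b-2}G_k\le J_a+J_{b-1}+2H\sum_{k=a}^{b-2}G_k.\tag{11}$$
Since $\sum G_k\le w\sqrt K$, the first bound in (10) follows.

For the second, cut $[0,N)$ into consecutive blocks, closing each as soon as its sum of $G_k$ reaches $\theta$. Call a block *regular* if this sum lies in $[\theta,2\theta]$. By Cauchy–Schwarz,
$$\sum_{Q\text{ regular}}|Q|^{-1}\le w^2/\theta^2.\tag{12}$$
An irregular block is either the last block or contains some $G_k>\theta$. Call a block *good* if it is regular and has two regular neighbors. At most $Cw^2/\theta^2$ blocks are not good, and by (11) each contributes at most $C$ to $\Psi(\theta)$.

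Let $Q$ be good, with neighbors $Q^-$ and $Q^+$, and let $[a,b)$ be the union of the three blocks. On this interval, $g_i$ varies by at most $6\theta$. By (11), $\sum e_i\le\sum I_i\le C$ there, at every state.

Fix $k\in Q$ and $\pi\in\Pi_k(s)$. Set $y=V_{g_k}^\pi(s)-V_{g_k}^{\pi^*}(s)$ and $z_i=D_s(\pi\|\pi_i)-u_i(s)$. For $i\in\{a,b\}$, identity (3) gives
$$(i-k)y\le z_k-z_i+12H\theta|i-k|+C\le C\Lambda+u_i(s)+12H\theta|i-k|.$$
Using both endpoints, we obtain
$$J_k\le12H\theta+X_Q,\qquad X_Q:=\frac{C\Lambda+u_a}{|Q^-|}+\frac{C\Lambda+u_b}{|Q^+|}.$$
If $J_k(s)>13H\theta$ for some $k\in Q$, then $X_Q(s)>H\theta$, and (11) gives $\sum_{k\in Q}I_k(s)\le28X_Q(s)$. So $Q$ contributes at most $28\,\mathbb E^*X_Q$. Summing over good blocks with (8) and (12) proves (10).

**Integration.** By (10),
$$\mathbb E^*\sum_{k<N}I_kJ_k=13H\int_0^w\Psi(\theta)\,d\theta\le Cw^{3/2}K^{1/4}\sqrt\Lambda.$$
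Since $B_N=H\,\mathbb E^*\sum_{k<N}e_k$, inequality (9) completes the proof. ∎

## Appendix C: Proofs in Section 4

Here $u_k=D_\rho(\pi^*\|\pi_k)$ and $D_k=D_\rho(\pi_{k+1}\|\pi_k)$. Note that $u_0\le H\ell$.

### C.1 ARNPG-IMD for smooth scalarization

*Proof of Theorem 1.* Let $\Delta_k$ be the optimality gap of $\pi_k$. Smoothness and (6) give
$$\eta(\Delta_k-\Delta_{k+1})\ge I_k(\rho)-D_k\ge0.$$
Concavity gives $\eta\Delta_k\le V^{\pi^*}_{g_k}(\rho)-V^{\pi_k}_{g_k}(\rho)$. Combining these with (4) and summing, we get $\eta\sum_{k=1}^K\Delta_k\le H\ell+B_K$.

Let $g^*=\eta\langle\nabla F(V^{\pi^*}_{1:m}(\rho)),r_{1:m}\rangle$. A $\beta$-smooth concave function on $\mathbb R^m$ satisfies
$$F(v)\le F(v^*)+\langle\nabla F(v^*),v-v^*\rangle-\frac{\|\nabla F(v)-\nabla F(v^*)\|_1^2}{2\beta}.$$
The achievable region is convex, so optimality of $\pi^*$ implies $\|g_k-g^*\|^2\le2\beta\eta^2\Delta_k$. By (6) and $D(\pi_{k+1}\|\pi_k)\le I_k$,
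$$I_k\le V_{g^*}^{\pi_{k+1}}-V_{g^*}^{\pi_k}+\tfrac12I_k+H^3\|g_k-g^*\|^2.$$
Summing and using $e_k\le I_k$ gives
$$B_K\le4\eta LH^2+4\beta H^4\eta^2\sum_{k<K}\Delta_k.$$
Since $4\beta H^4\eta\le1/2$ and $\Delta_0\le LH$, we conclude that $K\Delta_K\le\sum_{k=1}^K\Delta_k\le2H\ell/\eta+9LH^2$. ∎

### C.2 Upper bound for ARNPG-EPD

*Proof of Theorem 2.* Write $|\cdot|$ for the Euclidean norm. Let $\mathcal L(\pi,\mu)=V_1^\pi(\rho)+\langle\mu,V^\pi_{2:m}(\rho)-b_{2:m}\rangle$ and $\delta'_k=\delta_k-\delta_{k-1}$. For $\mu\ge0$, the projection in (5) gives
$$\eta\langle\delta_k+\delta_k',\mu-\mu_k\rangle\le\tfrac\ell2\big(|\mu-\mu_{k-1}|^2-|\mu-\mu_k|^2-|\mu_k-\mu_{k-1}|^2\big).$$
Next, $\mathcal L(\pi_{k+1},\mu_k)-\mathcal L(\pi_{k+1},\mu)=\langle\delta_{k+1},\mu-\mu_k\rangle$, where $\delta_{k+1}=(\delta_k+\delta'_k)+(\delta'_{k+1}-\delta'_k)$. Since $\delta'_0=0$,
$$\sum_{k<n}\langle\delta'_{k+1}-\delta'_k,\mu-\mu_k\rangle=\langle\delta'_n,\mu-\mu_{n-1}\rangle+\sum_{k=1}^{n-1}\langle\delta'_k,\mu_k-\mu_{k-1}\rangle.$$
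For small $c$, inequality (6) gives $\eta\langle\delta'_{k+1},x\rangle\le D_k+\ell|x|^2/4$ for every $x$. Adding (4), we obtain for $n\ge1$
$$\eta\sum_{k<n}\big[\mathcal L(\pi^*,\mu_k)-\mathcal L(\pi_{k+1},\mu)\big]+u_n+\tfrac\ell4|\mu-\mu_{n-1}|^2+\tfrac\ell4\sum_{k<n}|\mu_k-\mu_{k-1}|^2\le H\ell+\tfrac\ell2|\mu|^2+B_n.\tag{13}$$

We show by induction that $B_n\le\ell$ for $n\le K$, starting from $B_0=0$. Suppose this holds up to $n<K$. For $\mu=\lambda^*$, each bracket in (13) is nonnegative. Hence $u_k\le C\ell$ for $k\le n$, while $\max_{k<n}|\mu_k|$ and $\sum_{k<n}|\mu_k-\mu_{k-1}|^2$ are at most $C$. Since $|\mu_n-\mu_{n-1}|\le C\eta'$, the last two bounds extend to $k=n$. These constants do not depend on $n$ or $c$.

Proposition 2, with $w=C\eta$ and $U=C\ell$, now gives
$$B_{n+1}\le(C\eta)^{p_t}K^{1/4}\sqrt{\ell\log K}=(Cc)^{p_t}\sqrt\ell\le\ell$$
when $c$ is small enough.

Finally, take $n=K$ in (13). The choice $\mu=0$ bounds the average gap by $C\ell/(\eta K)$. Taking $\mu$ to be $\lambda^*$ plus the $i$-th unit vector gives the same bound on the $i$-th average violation. ∎

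### C.3 A hard instance for ARNPG-EPD

In the remaining sections, constants are absolute and $K$ is sufficiently large.

**Proposition 3.** *There are $c_0,c\in(0,1)$ with the following property. Let $t\ge2$, $h:=\eta\eta'\in[K^{-1/4},1]$ and $w:=c_0\min\{1,\eta,\sqrt{h\ell}\}\ge K^{-1/8}$. Then some instance in $\mathcal C_K$ has*
$$\mathrm{Err}_K\ge\frac{(cw)^{p_t}K^{1/4}}{\eta K}-K^{-19}.$$

We use rewards in $[-\frac12,\frac12]$. Adding $\frac12$ to all rewards and $1$ to all thresholds changes neither the iterates nor the error. Unless stated otherwise, rewards are zero and actions lead to an absorbing state $\bot$ with zero rewards. We denote the four constraint rewards by $r^0,\dots,r^3$, with corresponding $b^i$, $\delta^i_k$ and $\mu_k^i$.

Let $R_k=\sum_{j<k}g_j$ and $\Phi_k=\sum_{j<k}W_j$. Summing (2) gives $\pi_k\propto\exp(R_k+\gamma P\Phi_k)$. We call this exponent the *logit*. Moreover, $\Phi_k(\bot)=0$ and
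$$\Phi_k(s)=\log\Big(\frac1{|\mathcal A|}\sum_a e^{(R_k+\gamma P\Phi_k)(s,a)}\Big)-\sum_{j<k}e_j(s).\tag{14}$$

#### C.3.1 Signals

Define
$$Y_k^i=\sum_{j<k}(\eta\mu_j^i-w)\ \ (i\le2),\qquad Y_k^3=\sum_{j<k}\eta\mu_j^3,\qquad Y_k^4=wk.$$
A state-action pair with rewards
$$r^i=\beta_i\ \ (i\leq3),\qquad r_1=\frac w\eta(\beta_4-\beta_0-\beta_1-\beta_2)\tag{15}$$
has $R_k=\sum_{i=0}^4\beta_iY_k^i$.

We now specify the trajectories that these signals will follow. Let $q=\lceil\sqrt K\rceil$, $\varphi=\pi/(2q)$, $\zeta=\cos\varphi$ and $\theta_k=(k-1)\varphi$. Then $K|\log\zeta|\le1.3$, so $\zeta^K\ge1/4$. Put
$$y_j=w(1-j)\ \ (j\le0),\qquad y_j=-\frac{w}{\sin\varphi}\zeta^j\sin\theta_j\ \ (j\ge0).$$
With $j_+=\max\{j,0\}$, direct calculation gives
$$y_{j+1}-y_j=-w\zeta^{j_+}\cos(j_+\varphi),\qquad y_{j+1}=\zeta^2(2y_j-y_{j-1})\ \ (j\ge1).\tag{16}$$
The ideal signals are
$$\bar Y_k^i=y_{k-iq}-w(iq+1)\ \ (i\le2),\qquad\bar Y_k^3=\frac{wq\,k(k+1)}{K^2},\qquad\bar Y_k^4=wk.$$
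Their increments on $[0,K]$ are at most $w$ in absolute value. From them, form
$$\mathsf O_k=-\frac{\bar Y_k^0+\zeta^{2q}\bar Y_k^2}{w+\zeta^{2q}w(2q+1)},\qquad\mathsf S_k=-\frac{\sin\varphi}{w}(\bar Y_k^0+w\mathsf O_k),\qquad\mathsf C_k=\frac{\zeta^q\sin\varphi}{w}\big(\bar Y_k^1+w(q+1)\mathsf O_k\big).$$
Since $q\varphi=\pi/2$,
$$(\mathsf O_k,\mathsf S_k,\mathsf C_k)=(1,\ \zeta^k\sin\theta_k,\ \zeta^k\cos\theta_k)\qquad(k\ge2q).\tag{17}$$

For $k\le2q$, put $\tau=k\varphi\in[0,\pi]$. Summing the increments in (16) gives, for $i\le2$,
$$\frac{\sin\varphi}{w}\bar Y_k^i=-\int_0^\tau\cos\big((x-i\pi/2)_+\big)\,dx+O(\tau/q).$$
Up to errors $O(\tau/q)$, we therefore have
$$\mathsf O_k=\frac{\tau+\sin\tau}{\pi},\qquad\mathsf S_k=\sin\tau\ge0,\qquad\mathsf C_k\le\frac{\tau+\sin\tau}2-\min\Big\{\tau,\frac\pi2\Big\}\le0.\tag{18}$$
All three are $O(\tau)$ in this range.

Let $n=\lfloor\sqrt{c_1wq}\rfloor$ for a small constant $c_1$, so that $n\to\infty$ with $K$. For $0\le j\le n^2$ and $0\le l\le n$, put $\vartheta_j=-j/n^2$, $k_l=lK/n$ and
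$$\mathsf T_l(k)=\zeta^{k_l}\big(1+(k-k_l)\log\zeta\big)+2(k-k_l)^2/K^2.$$
Taylor's theorem gives, on $[0,K]$,
$$(k-k_l)^2/K^2\le\mathsf T_l(k)-\zeta^k\le2(k-k_l)^2/K^2.\tag{19}$$
Define
$$F_{l,j}(k)=n^2\big[\mathsf C_k\cos\vartheta_j+\mathsf S_k\sin\vartheta_j-\mathsf T_l(0)\mathsf O_k-\mathsf T_l(k)+\mathsf T_l(0)\big],$$
$$x_j(k)=n^2\big[\mathsf S_k\cos\vartheta_j-\mathsf C_k\sin\vartheta_j\big].$$

Each of $\mathsf O_k,\mathsf S_k,\mathsf C_k,k/K$ and $(k/K)^2$ is a linear combination of the $\bar Y^i_k$ with coefficients $O(1/(wq))$. For small $c_1$, each $F_{l,j}$ and $x_j$ therefore equals $\sum_i\beta_i\bar Y^i$ with $\sum_i|\beta_i|\le1/2$. We say that a pair *carries* such a function if it has the corresponding rewards (15). These rewards are admissible because $w\le\eta$.

#### C.3.2 The instance

Set $\sigma=2\sin\varphi/\sqrt h$, $\varrho=(c_2w)^{2^t}/n^3$ and $\kappa=\varrho/(16\eta)$, where $c_2\le1$ is the constant supplied by Lemma 4 below. The thresholds are
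$$b^i=-\sigma^2w(iq+1)/4\ \ (i\le2),\qquad b^3=2wq/(hK^2).$$
The initial distribution is uniform on three oscillator states and a gate.

- **Oscillator $i\in\{0,1,2\}$.** Action $a$ has rewards (15) with $\beta_i=\sigma\xi_a$ and all other coefficients zero. These are admissible since $\sigma\sqrt\ell\to0$.
- **Gate.** One action, *enter*, has $r_1=\kappa$ and $r^3=4b^3$, and leads to the hub. One action, *slack*, has $r_1=-1/2$ and all $r^i=1/16$.
- **Hub.** There is a null action type, and there are types $(l,j,0)$ and $(l,j,1)$, both carrying $F_{l,j}$. Type $(l,j,1)$ leads to $z_{j,t-1}$ with probability $1/n$.
- **Chains $z_{j,1},\dots,z_{j,t-1}$.** Each state has a null type and one other type. At $z_{j,1}$, the other type carries $x_j$. At $z_{j,i}$ with $i>1$, it leads to $z_{j,i-1}$.

At the hub and in the chains, $\mathcal A$ is divided as evenly as possible among the types. Their initial probabilities thus differ by a factor of at most two.

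For $i\le2$, both $\sigma w(iq+1)$ and $\sigma|\bar Y_k^i|$ are at most $Cw/\sqrt h$. This is at most $\sqrt\ell/16$ when $c_0$ is small. By Lemma 3, a mixture of actions at oscillator $i$ therefore contributes exactly $b^i$ to constraint $i$.

These mixtures together with *slack* give a Slater margin of $1/64-b^3\ge1/100$. Together with *enter* and the null hub action, they give a feasible policy. Hence
$$V_1^{\pi^*}(\rho)\ge\frac\kappa4-\frac w\eta\sum_{i\le2}b^i.\tag{20}$$

#### C.3.3 The penalty at the hub

Say that time $k$ is *accurate* if $\max_i|Y_k^i-\bar Y_k^i|\le K^{-7}$. Say that it is *active* if $k\ge2q$ and $\theta_k\in[-1,0]$ modulo $2\pi$.

**Lemma 4.** *If $k\le K$ is accurate, all logits at the hub are at most $C$. If $k<K$ is also active and $k+1$ is accurate, then $e_k(\mathrm{hub})\ge\varrho$.*

*Proof.* By Lemma 1 and induction on $i$, both $e_k^{(i')}$ and $v_k^{(i')}$ vanish at $z_{j,i}$ whenever $i'>i$. In particular, $e_k=0$ on the chains at all times. So (14) gives $|\Phi_k(z_{j,i})|\le|x_j(k)|+1$. The logit of type $(l,j,\cdot)$ therefore differs from $F_{l,j}(k)$ by at most $|x_j(k)|/n+2$.

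Suppose $k\le2q$. We have $\cos\vartheta_j\ge0\ge\sin\vartheta_j$, $\mathsf T_l(0)\in[1,3]$ and $\mathsf T_l(k)-\mathsf T_l(0)=O(\tau/q)$. By (18), the logit is at most
$$2-n^2\tau/\pi+O(n^2\tau/q+n\tau)\le2.$$

Suppose $k\ge2q$, and let $\psi_j\in[0,\pi]$ be the angular distance between $\theta_k$ and $\vartheta_j$. By (17), (19) and $\zeta^k(1-\cos\psi_j)\ge\psi_j^2/20$, the logit is at most
$$2+n\psi_j-(n\psi_j)^2/20-(nk/K-l)^2\le7.\tag{21}$$
This proves the first claim.

Each unit interval contains $O(n)$ of the numbers $n\psi_j$. By (21), the exponentiated logits of all types thus sum to at most $Cn$. If $k$ is active, choose $j$ and $l$ with $\psi_j\le n^{-2}$ and $|nk/K-l|\le1$. Then $|x_j(k)|\le1$ and $F_{l,j}(k)\ge-3$. So types $(l,j,0)$ and $(l,j,1)$ each have probability at least $c/n$ under $\pi_k$. At every state of chain $j$, both types have probability at least $c$.

The hub, the chains and $\bot$ form a closed sub-MDP. Accuracy at $k$ and $k+1$ gives $\|g_k\|\le w$ there, so Lemma 2 applies once $c_0\le w_0$. At $z_{j,1}$, the values of $g_k$ on the two types differ by at least
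$$x_j(k+1)-x_j(k)-K^{-7}=n^2\zeta^k\sin\varphi\,\cos(\theta_k-\vartheta_j+\varphi)-K^{-7}\ge cw.$$
Lemma 2(b) now gives
$$v_k^{(1)}(z_{j,1})\ge cw^2,\qquad v_k^{(i+1)}(z_{j,i+1})\ge c\,v_k^{(i)}(z_{j,i})^2.$$
Thus $v_k^{(t-1)}(z_{j,t-1})\ge(cw)^{2^{t-1}}$.

At the hub, $\gamma Pv_k^{(t-1)}$ is zero on type $(l,j,0)$ and at least $(cw)^{2^{t-1}}/(2n)$ on type $(l,j,1)$. One more application of Lemma 2(b) gives $e_k(\mathrm{hub})\ge(c_2w)^{2^t}/n^3$. The constant $c_2$ does not depend on $\kappa$. ∎

#### C.3.4 The iterates follow the signals

**Lemma 5.** *Every $k\le K$ is accurate, and $\pi_k$ chooses enter or slack at the gate with probability $O(K^{-20})$.*

*Proof.* Time $0$ is accurate. Suppose that times $0,\dots,k$ are accurate.

After time $2q$, each period of $4q$ steps contains at least $q/2$ active times. So at least $k/8-q$ times before $k$ are active. Lemma 4 and (14) give $\Phi_k(\mathrm{hub})\le C-\varrho(k/8-q)$. The logit of *enter* is therefore
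$$\eta\kappa k+4b^3Y_k^3+\tfrac12\Phi_k(\mathrm{hub})\le C+4b^3Y_k^3+\varrho q/2\le C.$$
Here we used $b^3Y_k^3=O(1/(hK))$ and $\varrho q=O(1/n)$. The logit of *slack* is at most $-\eta k/2+(8wk+1)/16\le1$. All other gate actions have logit zero, which proves the probability bound at time $k$.

At oscillator $i$, $\pi_k(a)\propto\exp(\sigma\xi_aY_k^i)$. Lemma 3 and the probability bound give
$$h\delta_k^i=-\sin^2\!\varphi\,\big(Y_k^i+w(iq+1)\big)+O(K^{-10})\ \ (i\le2),\qquad h\delta_k^3=\frac{2wq}{K^2}+O(K^{-10}).$$
The same formulas hold at earlier times. If $k<K$, we substitute them in (5) to show that $k+1$ is accurate. Write $d_j=Y_j^i-\bar Y_j^i$.

Let $i\le2$. At times $j<iq$, the value of $\eta\mu_j^i$ before projection is at most $-w\sin^2\varphi+O(K^{-10})<0$. Hence $\mu_j^i=0$ and $d_{j+1}=0$. At $j=iq$, that value is at most $O(K^{-10})$, so $d_{j+1}=O(K^{-10})$.

At later times, as long as the projection is inactive, (16) gives
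$$d_{j+1}=\zeta^2(2d_j-d_{j-1})+O(K^{-10}).$$
The impulse response of this recurrence at lag $r$ is $\zeta^{r-1}\sin(r\varphi)/\sin\varphi$, which is at most $r$ in absolute value. The unprojected update thus has $|d_{j+1}|\le CK^{-8}\le K^{-7}$. So the value of $\eta\mu_j^i$ before projection is within $2K^{-7}$ of
$$w\big(1-\zeta^{j-iq}\cos((j-iq)\varphi)\big)\ge w(1-\zeta)\ge K^{-2}.$$
The projection therefore stays inactive.

For $i=3$, the ideal value of $\eta\mu_j^3$ is $2wq(j+1)/K^2\ge K^{-2}$. The recurrence is $d_{j+1}=2d_j-d_{j-1}+O(K^{-10})$ with $d_{-1}=d_0=0$, and the same argument applies. ∎

*Proof of Proposition 3.* By (15) and Lemma 5,
$$V_1^{\pi_k}(\rho)=-\frac w\eta\sum_{i\le2}(b^i-\delta_k^i)+O(K^{-20}).$$
Subtract this from (20), average over $k$, and use $w\le\eta$. This gives $\mathrm{Err}_K\ge\kappa/4-3\,\mathrm{Err}_K-O(K^{-20})$. The claim follows from the definition of $\kappa$ and the bound $n^3\le3w^{3/2}K^{3/4}$. ∎

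### C.4 Lower bound for ARNPG-EPD

*Proof of Theorem 3.* Suppose that $\mathrm{Err}_K\le M\ell/K$ throughout $\mathcal C_K$, where $1\le M\le K^{1/10}$. Two instances with a single decision state bound the step sizes from below. In both, unused constraints have zero rewards and threshold $-1/2$.

In the first, no constraint is used and one action has $r_1=x:=\min\{1/2,\ell/(2\eta K)\}$. Its probability stays below $e^{\eta xK}/|\mathcal A|\le1/2$. The gap is at least $x/2$, so $\eta\ge1/(4M)$. In particular, $\eta'\le4M$.

In the second, one action has $r_1=-1/2$ and $r^0=1/2$, and $b^0=\min\{1/4,1/(\eta'K)\}\ge K^{-2}$. While all previous multipliers are at most $1$, this action has probability at most $1/|\mathcal A|$, and $\delta_k^0\in[b^0/2,b^0]$. Then (5) gives $\mu_k^0\le\eta'b^0(k+1)\le1$ for $k<K$, so this condition persists. The violation is at least $b^0/2$, which gives $\eta'\ge1/(2M\ell)$.

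These bounds imply $Mw\ge c$ and verify the hypotheses of Proposition 3. They also imply
$$M\eta\le C\ell(Mw)^2.$$
To see this, use $\eta\le2M\ell$, $M\eta\ge1/4$ or $\eta'\ell\ge1/(2M)$, according as the minimum defining $w$ is $1$, $\eta$ or $\sqrt{h\ell}$.

Proposition 3 now gives
$$(cw)^{p_t}K^{1/4}\le2M\eta\ell\le C\ell^2(Mw)^2.$$
Multiply by $M^{p_t}(Mw)^{-2}$, and use $Mw\ge c$ and $p_t>2$. We obtain $M\ge c_*(K/\ell^8)^{\varepsilon_t}$ for an absolute constant $c_*\le1$.

Finally, take $M=\frac12c_*(K/\ell^8)^{\varepsilon_t}$. If $2\le t\le\log_2\log K-C$ with $C$ large, then $K$ is large and
$$(K/\ell^8)^{\varepsilon_t}\ge K^{\varepsilon_t/2}\ge\exp(2^{C-3}).$$
Hence $1\le M\le K^{1/10}$. This $M$ violates the bound just derived, so some instance has $\mathrm{Err}_K>M\ell/K$. ∎

*Proof of Corollary 1.* The first claim combines Theorems 2 and 3 with $T=tK$. For the second, write $t=\log_2\log K-x$. Since $2^{-t-2}\le\varepsilon_t\le2^{-t}$, both $(K\log^2K)^{\varepsilon_t}$ and $(K/\ell^8)^{\varepsilon_t}$ equal $\exp(\Theta(2^x))$ for large $K$. If $x$ is bounded above, Theorem 2 gives error $O(\ell/K)$. Along any subsequence with $x\to\infty$, Theorem 3 shows that $K\,\mathrm{Err}_K/\ell$ diverges in the worst case. The last claim follows from Theorem 2 and $T=O(K\log\log K)$. ∎
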